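# A Relative Interior Condition Gives Strong Convergence of Projection and Split Feasibility Algorithms in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that cyclic projections onto finitely many closed convex sets in a real Hilbert space converge in norm whenever some common point lies in the intrinsic core (the algebraic relative interior) of each set that is not a polyhedron. No regularity, compactness or closed range assumption is needed. Along with the polyhedra, one may exempt sets given by convex semialgebraic conditions on finitely many linear functionals, by finitely many convex polynomial inequalities, or by $L^p$ norm bounds with $1<p<\infty$. The result follows from a strong convergence theorem for a class of monotone operators that we call tame. If the operators are tame at one solution, this theorem applies to the self-adaptive algorithm of Haghi, Safari and Fallahi for the split variational inclusion and fixed point problem, without strong monotonicity. An example for the split problem shows that the intrinsic core cannot be replaced by the quasi-relative interior, and that the exponential cone cannot be exempted.

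**AMS Subject Classification:** 47J25, 65K15, 47H05, 03C64.

**Keywords and Phrases:** Split variational inclusion, Cyclic projections, Strong convergence, Intrinsic core, Constraint qualification.

## 1 Introduction

Throughout, $\mathcal H$ and $\mathcal H'$ are real Hilbert spaces. Let $G_1:\mathcal H\to2^{\mathcal H}$ and $G_2:\mathcal H'\to2^{\mathcal H'}$ be maximal monotone, $B:\mathcal H\to\mathcal H$ monotone and Lipschitz continuous, $S:\mathcal H\to\mathcal H$ nonexpansive, and $A:\mathcal H\to\mathcal H'$ nonzero, bounded and linear. The split variational inclusion and fixed point problem asks for a point of

$$\Upsilon=\{a\in (G_1+B)^{-1}(0)\cap \operatorname{Fix}(S):\ Aa\in G_2^{-1}(0)\}.\tag{1}$$

Its basic models are the convex feasibility problem and the split feasibility problem. The standard methods for these are cyclic projections and Byrne's CQ algorithm [12],

$$x_{n+1}=P_{C_q}\cdots P_{C_1}x_n,\qquad x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big).$$

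Haghi, Safari and Fallahi [21] treated (1) by combining a CQ step, a self-adaptive form of Tseng's step [27] and a fixed point step. They obtained weak convergence in general, and strong convergence when $B$ is strongly monotone. In the latter case $G_1+B$ has only one zero, so the other two conditions in (1) play no part in selecting the solution. This leaves the question of strong convergence when the conditions really interact.

Some hypothesis is necessary, by the examples of Güler [20] and Hundal [23]; see [5] for a recent strengthening. Borwein, Sims and Tam [9] ask which compatibility conditions on the sets ensure norm convergence. The classical answers are of two kinds.

- **Regularity.** Interior points, compactness and, more generally, bounded regularity give norm convergence [3, 13, 19]. This covers the case in which all the sets are polyhedra.
- **Symmetry.** Norm convergence holds if all the sets are affine [22], or if all are symmetric about a common point [2]. The underlying argument appears in Bruck's theorem on even functions [11]. Symmetry was weakened by Okochi [25] and by Borodin and Kopecká [6].

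In finite dimensions the standard compatibility condition is

$$\operatorname{icr}C_1\cap\dots\cap\operatorname{icr}C_p\cap C_{p+1}\cap\dots\cap C_q\neq\emptyset,\qquad C_{p+1},\dots,C_q\ \text{polyhedra},\tag{2}$$

where the intrinsic core $\operatorname{icr}$ is the relative interior. There it implies bounded linear regularity; see [13]. In infinite dimensions neither classical argument applies under (2). Regularity fails already for two subspaces with nonclosed sum, and the half-spaces destroy the symmetry. We know of no earlier result that allows general convex sets without interior to be mixed with half-spaces.

We show that **(2) implies norm convergence of cyclic projections in every Hilbert space** (Corollary 3.8). The corresponding condition works for the CQ algorithm and for the algorithm of [21] (Corollary 3.9). For instance, consider an ill-posed equation $Ax=b$ in $L^2(0,1)$ with the bound $|x|\le1$ and finitely many moment inequalities. The iterates converge in norm as soon as one solution satisfies $\|x\|_\infty<1$. Both corollaries follow from Theorem 3.5 on tame monotone operators, which also permits semialgebraic, polynomial and $L^p$ constraints in place of the polyhedra. For semialgebraic constraints in finite dimensions, see [8].

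Bruck's argument tests a Fejér inequality at the reflection of a later iterate. Under (2) this test leaves a defect, which is a nonnegative matrix of bounded rank. A rank argument across scales shows that a divergent orbit would contain, at some scale, a rectifiable arc. Along this arc the finite-dimensional constraints would have to tighten continuously, and we prove that semialgebraic constraints cannot do so.

Section 2 gives the definitions and tools. Section 3 contains the algorithm, the convergence theorems, their corollaries and an example. Section 4 concludes the paper.

## 2 Preliminaries

We use the standard facts of [4]. The symbols $P_C$, $N_C$, $\iota_C$ and $F^*$ denote the projection, normal cone, indicator and Fenchel conjugate. For maximal monotone $M$, the resolvent $J^M_\lambda=(I+\lambda M)^{-1}$ and $I-J^M_\lambda$ are firmly nonexpansive. A monotone operator $M$ is *angle-bounded* [10] if, for some $c>0$,

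$$\langle u_1-u_2,y_2-y_3\rangle\le c\,\langle u_1-u_3,y_1-y_3\rangle\qquad\text{whenever }u_i\in M(y_i).$$

Subdifferentials have this property with $c=1$.

Let $C$ be closed and convex. A point $\xi\in C$ is said to be

1. in the *intrinsic core* of $C$ if $\mathbb R_+(C-\xi)$ is a linear subspace;
2. in the *quasi-relative interior* of $C$ [7] if the closure of $\mathbb R_+(C-\xi)$ is a linear subspace;
3. of *finite type* if $\mathbb R_+(C-\xi)$ is the sum of a linear subspace and a finitely generated cone.

The subspaces in 1 and 3 need not be closed. Points of the intrinsic core are of finite type. So are all points of a polyhedron, that is, a finite intersection of closed half-spaces.

Fix a polynomially bounded o-minimal structure on the real field [15]. The word *definable* refers to this structure, and the reader may take it to mean *semialgebraic*. We use the monotonicity and uniform finiteness theorems [15], together with the following preparation theorem.

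**Theorem 2.1** ([17], Theorem 2.1). *Let $\varphi:\mathbb R^{p}\times\mathbb R\to\mathbb R$ be definable. Then $\mathbb R^{p+1}$ is covered by finitely many definable sets, on each of which*

$$\varphi(x,y)=a(x)\,|y-\vartheta(x)|^{\lambda}\,u(x,y),\qquad |u(x,y)-1|<\tfrac12,$$

*wherever $y\ne\vartheta(x)$. Here $a,\vartheta,u$ are definable and $\lambda\in\mathbb R$.*

Let $\mathbb K$ be an ultrapower of $\mathbb R$ by a nonprincipal ultrafilter on $\mathbb N$; see [18]. We write $\mathcal O$ for its ring of finite elements and $\operatorname{st}:\mathbb K\to\mathbb R\cup\{\pm\infty\}$ for the standard part. In $\mathbb K$, the symbols $O(t)$ and $o(t)$ denote finite and infinitesimal multiples of $t$, and $s\approx t$ means $s-t=o(1)$. We use transfer and two further facts.

- *Saturation:* countably many internal sets with the finite intersection property have a common point.
- *Overspill:* an internal set containing all positive infinitesimals contains all sufficiently small positive reals.

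A function is *$\mathbb K$-definable* if it is obtained from the natural extension of a definable function by fixing some variables in $\mathbb K$.

**Definition 2.2.** A function $F:\mathcal H\to[0,\infty]$ is *tame* if

$$F(x)=\inf\{h_0(w)+g(Lw,h(w)):\ w\in X,\ \pi w=x\},\qquad h=(h_1,\dots,h_l).\tag{3}$$

Here $X$ is a real vector space, $\pi:X\to\mathcal H$ and $L:X\to\mathbb R^m$ are linear, and $m,l\ge0$. The functions $h_0:X\to[0,\infty]$, $h_1,\dots,h_l:X\to[0,\infty)$ and $g:\mathbb R^{m+l}\to[0,\infty]$ are convex, vanish at the origin, and satisfy:

- **(T1)** $g$ is definable, lower semicontinuous, and nondecreasing in its last $l$ variables.
- **(T2)** For every $\varepsilon>0$ and all sufficiently small $\lambda>0$,
$$h_0(-\lambda w)\le h_0(w),\qquad h_i(\pm\lambda w)\le\varepsilon\lambda h_i(w)\qquad(w\in X,\ 1\le i\le l).$$

In particular, $h_0$ can be any even convex function vanishing at the origin.

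**Definition 2.3.** A monotone operator $M$ is *tame at* $\xi$ if $0\in M(\xi)$ and, for every $R>0$, there are a tame function $F$ and a constant $c$ such that

$$F(y-\xi)+F^*(u)\le c\,\langle u,y-\xi\rangle\qquad\text{whenever }u\in M(y),\ \|y-\xi\|\le R.\tag{4}$$

Both terms on the left are nonnegative. Examples are given in Lemma 3.7.

**Lemma 2.4.**

*(i) Tame functions are closed under positive multiples, sums, composition with linear maps, and the operation $\widehat F(x)=\inf_y\{F(y)+\|x-y\|^2\}$.*

*(ii) If $M_1$ and $M_2$ are tame at $\xi$, so is $M_1+M_2$. If $M$ is tame at $A\xi$, then $A^*MA$ is tame at $\xi$. If $M$ is maximal monotone and tame at $\xi$, so is $I-J_\lambda^M$.*

**Proof.** (i) For a multiple, scale $h_0$ and $g$. For a sum, use the space $\{(w_1,w_2):\pi_1w_1=\pi_2w_2\}$. For $F\circ A$, use $\{(x,w):Ax=\pi w\}$. For $\widehat F$, use $X\times\mathcal H$ with the map $(w,v)\mapsto\pi w+v$ and the function $h_0(w)+\|v\|^2$.

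(ii) The first two claims follow from $(F_1+F_2)^*(u_1+u_2)\le F_1^*(u_1)+F_2^*(u_2)$ and $(F\circ A)^*(A^*u)\le F^*(u)$. For the third, take $\xi=0$ and let $F$ satisfy (4) for $\lambda M$. If $y=J^M_\lambda x$ and $u=x-y$, then $\|y\|\le\|x\|$. Since $\widehat F^{\,*}=F^*+\frac14\|\cdot\|^2$,

$$\widehat F(x)+\widehat F^{\,*}(u)\le c\langle u,y\rangle+\tfrac54\|u\|^2\le\max\{c,\tfrac54\}\langle u,x\rangle.\qquad\square$$

## 3 Main Results

We first recall the algorithm of [21]. We allow $\mathcal H'\ne\mathcal H$ and every $\theta\in(0,1]$. We exclude $\eta=1$, for which the iteration does not involve $S$.

**Algorithm 3.1.**

**Initialization:** Take $a_0\in\mathcal H$, $\lambda',\lambda_0>0$, $\alpha,\theta\in(0,1]$ and $\mu,\eta\in(0,1)$. Put $\tau=\|A\|^{-2}$.

**Step 1.** Compute $f_j=a_j-\alpha\tau A^*(I-J^{G_2}_{\lambda'})Aa_j$.

**Step 2.** Compute

$$b_j=J^{G_1}_{\lambda_j}(f_j-\lambda_jBf_j),\qquad t_j=(1-\theta)f_j+\theta b_j+\theta\lambda_j(Bf_j-Bb_j),$$

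and $a_{j+1}=\eta t_j+(1-\eta)St_j$.

**Step 3.** Put $\lambda_{j+1}=\min\{\lambda_j,\ \mu\|f_j-b_j\|/\|Bf_j-Bb_j\|\}$, with $\lambda_{j+1}=\lambda_j$ if $Bf_j=Bb_j$.

The convergence proof needs three lemmas. The first is a form of the known independence of value group and residue field in polynomially bounded structures; compare [16].

**Lemma 3.2.** *Let $\Theta_1,\dots,\Theta_n:\mathbb K_{>0}^p\to\mathbb K$ be $\mathbb K$-definable. There is a finite set $Y\subset\mathbb R\cup\{\pm\infty\}$ with the following property. Every box $\prod_j[\alpha_j,\beta_j]\subset\mathbb K_{>0}^p$ with all $\beta_j/\alpha_j$ infinite contains a point $\gamma$ with $\operatorname{st}\Theta_i(\gamma)\in Y$ for all $i$.*

**Proof.** We use induction on $p$, the case $p=0$ being trivial. Write the variable as $(x,t)$ with $t$ scalar. In applying results over $\mathbb R$, we treat the parameters as extra variables and use transfer.

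For each $x$, the function $\Theta_i(x,\cdot)$ has boundedly many infinite fibres, and its finite fibres have bounded size. Hence there are finitely many $\mathbb K$-definable functions $\vartheta(x)$ and $\varphi(x,y)$ such that $y=\Theta_i(x,t)$ implies either $y=\vartheta(x)$ for some $\vartheta$, or $t=\varphi(x,y)$ for some $\varphi$. Apply Theorem 2.1 to each $\varphi$ and add the resulting centres to the list of functions $\vartheta$. Let $Y$ be given by the induction hypothesis for this list, with $\pm\infty$ added.

Given a box, choose $x$ in it with all $\operatorname{st}\vartheta(x)\in Y$. Suppose that $y=\Theta_i(x,t)$ and $\operatorname{st}y\notin Y$. Then each ratio $|y-\vartheta(x)|/(1+|\vartheta(x)|)$ is finite and not infinitesimal. So $t$ is a finite, noninfinitesimal multiple of one of finitely many numbers $|a(x)|(1+|\vartheta(x)|)^\lambda$. Some $t=\alpha_p(\beta_p/\alpha_p)^r$ with rational $r\in[0,1]$ is not of this form. The point $\gamma=(x,t)$ is as required. $\square$

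**Lemma 3.3.** *Let $\psi:\mathbb K^n\to[0,1]$ be $\mathbb K$-definable, and let $y_1,y_2,\ldots\in\mathbb K^n$ satisfy $\operatorname{st}\psi(y_a)\to0$. For every positive infinite $\omega$ there are $a\in\mathbb N$ and $c_1,\dots,c_a\in[-\omega,\omega]$ such that $\psi(\sum_{b\le a}c_by_b)\approx0$.*

**Proof.** We first show that a decreasing sequence of cosets $c_a+M_a$ of $\mathcal O$-submodules of $\mathbb K^n$ has a common point. For $n=1$ we may assume that the sequence decreases strictly. Choose $0<r_a\in M_a\setminus M_{a+1}$. Then

$$c_{a+1}+M_{a+1}\subset[c_{a+1}-r_a,\ c_{a+1}+r_a]\subset c_a+M_a,$$

and saturation applies. For $n>1$, choose a common point of the projections on the first coordinate, and apply induction to the fibres over it.

Next, following Kaplansky [24], we show that every countably generated $\mathcal O$-submodule $N\subset\mathbb K^n$ has the form

$$N=I_1v_1\oplus\dots\oplus I_pv_p,\tag{5}$$

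with linearly independent $v_j$ and nonzero submodules $I_j\subset\mathbb K$. Let $0\ne v\in N$, and write $N$ as an increasing union of finitely generated modules $N_a\ni v$. Since $\mathcal O$ is a valuation ring, $N_a$ is free. Expand $v$ in a basis of $N_a$ and take a coordinate of largest absolute value. After normalization, this coordinate gives a linear functional $\phi$ with $\phi(v)=1$ and $\phi(N_a)v\subset N_a$.

The sets $\{\phi:\phi(v)=1,\ \phi(N_a)v\subset N\}$ therefore form a decreasing sequence of nonempty cosets. A common point $\phi$ gives $N=(N\cap\mathbb Kv)\oplus(N\cap\ker\phi)$. The second summand is an image of $N$, so it is countably generated. Induction on the dimension of the span proves (5).

Now take

$$N=\bigcup_{a\ge1}\omega^{1-1/a}(\mathcal Oy_1+\dots+\mathcal Oy_a).$$

It suffices to find $y\in N$ with $\psi(y)\approx0$. Note that every element of $N$ has an infinite scalar multiple in $N$. Using (5), put

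$$\Theta(\gamma)=\inf\Big\{\psi\Big(\sum_jt_jv_j\Big):|t_j|\le\gamma_j\Big\},$$

and let $Y$ be given by Lemma 3.2. For each $a$, choose positive $\alpha_j\in I_j$ bounding the coordinates of $y_a$, and a positive infinite $\rho$ with all $\rho\alpha_j\in I_j$. The box $\prod[\alpha_j,\rho\alpha_j]$ contains a point $\gamma$ with $\operatorname{st}\Theta(\gamma)\in Y$, and $0\le\Theta(\gamma)\le\psi(y_a)$. Since $Y$ is finite, $\Theta(\gamma)\approx0$ when $a$ is large. This gives the required $y$. $\square$

The next lemma is the main estimate. Its conclusion has the form of Sakai's inequality for orthogonal projections [26]. Its hypotheses make the sequence approximately self-contracted in the sense of [14].

**Lemma 3.4.** *Let $g:\mathbb R^m\to[0,\infty]$ be definable. There is $\varepsilon\in(0,1)$, depending only on $g$, with the following property. Let $x_0,\dots,x_N\in\mathcal H$ and $d(i,j)=\|x_i-x_j\|$. Suppose that $u_k,z_k\in\mathbb R^m$ and $e_k,\ell_k>0$ satisfy, for $0\le k<s\le N$,*

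*(a) $\ell_{k+1}\le\ell_k/2$, $\ g(z_s)\le\ell_s$, and $u_k\cdot y\ge0$ whenever $g(y)\le\ell_k$;*

*(b) $d(k,k+1)^2\le e_k$;*

*(c) $|d(k,s)^2-d(k+1,s)^2-u_k\cdot z_s|\le\varepsilon\,u_k\cdot z_s+e_k$.*

*Then $d(0,N)^2\le\varepsilon^{-1}\sum_{k<N}e_k$.*

**Proof.** Otherwise, take an ultraproduct of counterexamples with $\varepsilon=1/n$. This gives internal data satisfying (a)–(c), with $\varepsilon$ infinitesimal and $\sum e_k=o(d(0,N)^2)$. All indices below are hyperintegers.

For a window $J=[i,j]$ write $d(J)=d(i,j)$, $U(J)=U(i,j)=\sum_{i\le k<j}u_k$ and $E(J)=E(i,j)=\sum_{i\le k<j}e_k$. We use the same notation for sums of other weights. By (a), $u_k\cdot z_s\ge0$ for $k<s$. Summing (c) gives

$$|d(i,s)^2-d(j,s)^2-U(i,j)\cdot z_s|\le\varepsilon\,U(i,j)\cdot z_s+E(i,j)\qquad(i\le j\le s).\tag{6}$$

In particular, $d(j,s)^2\le d(i,s)^2+E(i,j)$.

Call a window $W$ *lossless* if $D=d(W)>0$ and $E(W)=o(D^2)$. Inside such a window every step has length $o(D)$, and

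$$d(J')\le2d(J)+o(D)\qquad(J'\subset J\subset W).\tag{7}$$

So all distances in $W$ are at most $3D$. For $k\le l\le s,s'$ in $W$, it follows from (6) that

$$U(k,l)\cdot z_s=d(k,s)^2-d(l,s)^2+o(D^2)\le6D\,d(k,l)+o(D^2),\tag{8}$$

$$|U(k,l)\cdot(z_s-z_{s'})|\le12D\,d(s,s')+o(D^2).\tag{9}$$

Call a lossless window *smooth* if $\sum_Jd(J)^2=o(D^2)$ for every internal family of nonoverlapping subwindows $J$ with all $d(J)=o(D)$.

*Step 1. There is a smooth window.* Suppose not. For $a=0,1,\dots,m+1$ we construct a lossless window $W_a$ and vectors $v_1,w_1,\dots,v_a,w_a\in\mathbb K^m$ such that:

1. $\sum_k|u_k\cdot w_b|=O(d(W_a)^2)$ for $b\le a$, the sum being over the steps of $W_a$;
2. $v_b\cdot(z_s-z_{s'})\approx0$ for $b\le a$ and $s,s'\in W_a$;
3. the matrix $(v_b\cdot w_{b'})_{b,b'\le a}$ has finite entries, which are infinitesimal above the diagonal and not infinitesimal on it.

For $a=m+1$ this matrix is nonsingular and has rank at most $m$, which is impossible.

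Start with $W_0=[0,N]$. Given $W_a=[p,s]$, put

$$\omega=\frac{d(p,s)^2}{E(p,s)},\qquad\sigma_k=u_k\cdot z_s,\qquad\nu_k=\omega e_k+\sum_{b\le a}|u_k\cdot w_b|.$$

Then $\omega$ is infinite. By (8) and condition 1, $\sigma(p,s)>c\,\nu(p,s)$ for some real $c>0$. Choose $i\in[p,s]$ minimizing $\sigma(p,i)-c\,\nu(p,i)$, as in the rising sun lemma. Then $i<s$ and

$$c\,\nu(i,t)\le\sigma(i,t),\qquad\text{hence}\qquad E(i,t)=o(\sigma(i,t))\qquad(i<t\le s).\tag{10}$$

Consider the inequality $\sigma(i,t)\ge9\,d(i,t)^2$. It holds for $t=i+1$, by (b) and (10). It fails for $t=s$, since (6) and (10) give $\sigma(i,s)=(1+o(1))d(i,s)^2$. Let $j-1$ be the last index at which it holds, and put $\delta=d(i,j)$.

By (10), every window $[i,t]$ with $j\le t\le s$ is lossless. Hence $d(i,j-1)=(1+o(1))\delta$, and

$$\sigma(i,j)=(9+o(1))\delta^2.$$

Since $\sigma(i,s)\ge\sigma(i,j)$, we have $d(i,s)\ge(3-o(1))\delta$. Let $t>j$ be the first index with $d(i,t)\ge2\delta$. Then

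$$d(i,t)=(2+o(1))\delta,\qquad\sigma(i,t)+\nu(i,t)=O(\delta^2).$$

Define

$$v_{a+1}=U(i,j)/\delta^2,\qquad w_{a+1}=z_s-z_t.$$

We have $0\le U(i,j)\cdot z_t\le U(i,t)\cdot z_t=(4+o(1))\delta^2$. So $\operatorname{st}(v_{a+1}\cdot w_{a+1})\in[5,9]$. For $b\le a$, the entry $v_{a+1}\cdot w_b$ is finite because $\nu(i,j)=O(\delta^2)$, and $v_b\cdot w_{a+1}\approx0$ by condition 2. Thus condition 3 persists.

Put $\nu'_k=\nu_k+|u_k\cdot w_{a+1}|$. By positivity,

$$\nu'(j,t)\le\nu(i,t)+\sigma(i,t)+U(i,t)\cdot z_t=O(\delta^2).$$

The window $[j,t]$ is lossless, since $\delta\le d(j,t)\le4\delta$. It is not smooth. Hence it contains an internal family of nonoverlapping windows $J$ with $d(J)=o(\delta)$ and $\sum d(J)^2\ge c'\delta^2$ for some real $c'>0$. One of them has $d(J)>0$ and $\nu'(J)=O(d(J)^2)$. Take it as $W_{a+1}$.

This window satisfies condition 1, and it is lossless because $\omega E(J)\le\nu'(J)$. Condition 2 is inherited for $b\le a$. For $b=a+1$ it follows from (7) and (9) in $[i,t]$. This completes Step 1.

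*Step 2. A smooth window contains a Lipschitz arc.* Let $[p,q]$ be smooth, and rescale so that $d(p,q)=1$. Write $k\prec l$ if $k<l$ and $d(k,l)\not\approx0$.

Let $r$ be the largest integer for which there are

- indices $p\le p'\prec q'\le q$,
- vectors $v_1,\dots,v_r$ of the form $U(J)$ with $J\subset[p,p']$, and
- indices $s_1,\dots,s_r\in[q',q]$,

such that $\det(v_b\cdot z_{s_{b'}})\not\approx0$. Then $0\le r\le m$. Replace the $v_b$ by linear combinations with finite coefficients so that this matrix is the identity. Define

$$Z(y)=(v_b\cdot y)_{b\le r},\qquad P(k,l)=(U(k,l)\cdot z_{s_b})_{b\le r}.$$

By (8) and (9), the vectors $Z(z_s)$ are finite for $s\in[p',q]$, and $|Z(z_s)-Z(z_{s'})|\le C\,d(s,s')+o(1)$ there. Here and below $C$ denotes a real constant.

Choose $q''$ with $p'\prec q''\prec q'$. We claim that

$$U(k,l)\cdot z_s\approx P(k,l)\cdot Z(z_s)\qquad(p'\le k\le l\le s\le q'').\tag{11}$$

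If $l\prec s$, the difference of the two sides is the determinant obtained by adding the row $U(k,l)$ and the column $z_s$. It is infinitesimal by the maximality of $r$. If $d(l,s)\approx0$, the same argument applies to indices $s'\in(l,q']$ with $\operatorname{st}d(l,s')$ positive and arbitrarily small. Then (9) gives (11) for $s$.

Let $V(k,l)$ be the sum of the coordinates of $P(k,l)$. These coordinates are nonnegative, $V$ is additive, and (8) gives $V(k,l)\le C\,d(k,l)+o(1)$.

Fix $[k,l]\subset[p',q'']$. Partition it by cutting each time the distance from the previous cut reaches $\delta$. For infinitesimal $\delta$, smoothness gives $\sum_Jd(J)^2\approx0$. By overspill, $\operatorname{st}\sum_Jd(J)^2\to0$ as $\delta\to0$ through real values. For small real $\delta$ the partition is therefore finite. If $l_J$ is the right endpoint of $J$, then (8) and (11) give

$$d(k,l)^2\approx\sum_JU(J)\cdot z_l\approx\sum_Jd(J)^2+\sum_JP(J)\cdot\big(Z(z_l)-Z(z_{l_J})\big).\tag{12}$$

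Using (7) and letting $\delta\to0$, we obtain $d(k,l)\le C\,V(k,l)+o(1)$. Thus $\operatorname{st}d$ and $\operatorname{st}V$ are comparable, and $T=\operatorname{st}V(p',q'')>0$.

The steps of $V$ are infinitesimal. So for each real $t\in[0,T]$ there is an index $k(t)\in[p',q'']$ with $V(p',k(t))\approx t$. The functions

$$\bar P(t)=\operatorname{st}P(p',k(t)),\qquad\bar Z(t)=\operatorname{st}Z(z_{k(t)})$$

are Lipschitz. The last sum in (12) is a Riemann–Stieltjes sum for them, with mesh tending to zero with $\delta$. Hence, for $t<t'$,

$$(\bar P(t')-\bar P(t))\cdot\bar Z(t')=\operatorname{st}d(k(t),k(t'))^2=\int_t^{t'}\bar P'(\rho)\cdot(\bar Z(t')-\bar Z(\rho))\,d\rho .$$

Fix $t\in(0,T)$ at which both functions are differentiable, and put $\beta=\bar P'(t)\cdot\bar Z'(t)$. After division by $(t'-t)^2$, the integral tends to $\beta/2$ as $t'\downarrow t$. Comparability of $d$ and $V$ gives $\beta>0$. Subtracting $(\bar P(t')-\bar P(t))\cdot(\bar Z(t')-\bar Z(t))$, we find

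$$\lim_{t'\downarrow t}\frac{(\bar P(t')-\bar P(t))\cdot\bar Z(t)}{(t'-t)^2}=-\frac\beta2<0.\tag{13}$$

*Step 3. The arc contradicts definability.* Choose real numbers $t_1>t_2>\cdots\to t$ at which the numerator in (13) is negative. Put $k=k(t)$, $k_a=k(t_a)$ and $y_a=(z_{k_a},\ell_{k_a})$. Define the $\mathbb K$-definable function

$$\psi(y,\ell)=\begin{cases}\min\{1,|Z(y)-\bar Z(t)|\},&g(y)\le\ell,\\1,&\text{otherwise}.\end{cases}$$

Then $\operatorname{st}\psi(y_a)\to0$. For $b\le a$, the numbers

$$U(k,k_{a+1})\cdot z_{k_b}-P(k,k_{a+1})\cdot Z(z_{k_b})\qquad\text{and}\qquad\ell_{k_b}/\ell_{k_{a+1}}$$

are infinitesimal. For the first this is (11). For the second it follows from (a), because $k_b-k_{a+1}$ is infinite. By saturation, there is a positive infinite $\omega$ whose products with all these countably many numbers are still infinitesimal.

Lemma 3.3 gives $(y,\ell)=\sum_{b\le a}c_by_b$ with $|c_b|\le\omega$ and $\psi(y,\ell)\approx0$. Thus $g(y)\le\ell\le\ell_{k_{a+1}}$, and (a) yields $U(k,k_{a+1})\cdot y\ge0$. On the other hand,

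$$U(k,k_{a+1})\cdot y\approx P(k,k_{a+1})\cdot Z(y)\approx(\bar P(t_{a+1})-\bar P(t))\cdot\bar Z(t),$$

and the right side is a negative real number. This contradiction proves the lemma. $\square$

**Theorem 3.5.** *Let $M_1,\dots,M_q$ be monotone operators on $\mathcal H$ that are tame at a common zero $\xi$. Suppose that*

$$x_{n+1}=x_n-\sum_{i=1}^q\gamma_{n,i}u_{n,i},\qquad u_{n,i}\in M_i(y_{n,i}),\qquad0<\gamma_-\le\gamma_{n,i}\le\gamma_+<\infty,$$

*and that $\sum_n(\|u_{n,i}\|^2+\|y_{n,i}-x_n\|^2)<\infty$ for each $i$. Then $\{x_n\}$ converges strongly.*

**Proof.** Translate so that $\xi=0$.

*Step 1. Reduction to one tame function.* The difference $\|x_{n+1}\|^2-\|x_n\|^2$ equals $-2\sum_i\gamma_{n,i}\langle u_{n,i},y_{n,i}\rangle$ plus an absolutely summable term. The inner products are nonnegative. Hence they are summable, and $\{x_n\}$ and $\{y_{n,i}\}$ are bounded.

Take $F_i$ from (4), and put $F=\gamma_+\sum_i\widehat F_i$. By Lemma 2.4, $F$ is tame. By (4), the numbers $\widehat F_i(x_n)$ and $\widehat F_i^{\,*}(u_{n,i})$ are summable. The Fenchel–Young inequality therefore gives a summable sequence $\epsilon_n\ge0$ such that

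$$F(x_n)\le\epsilon_n,\qquad\big|\|x_n\|^2-\|x_{n+1}\|^2\big|\le\epsilon_n,\qquad\langle x_n-x_{n+1},x\rangle\le F(x)+\epsilon_n\quad(x\in\mathcal H).\tag{14}$$

Represent $F$ as in (3).

*Step 2. Passage to blocks.* Put

$$\delta_k=2^{-k}+\sum_{4^k\le n<8\cdot4^k}\epsilon_n,\qquad e_k=\sum_{s\ge k}2^{k-s}\delta_s,\qquad\ell_k=4^{-k}e_k,\qquad T_k=8\cdot4^k.$$

Then $\sum e_k<\infty$, $\ell_{k+1}\le\ell_k/2$ and $T_k\ell_k=8e_k$. By averaging, there is $n_k\in[4^k,2\cdot4^k)$ such that $\bar x_k=x_{n_k}$ satisfies $F(\bar x_k)<\ell_k$. Choose $w_k\in X$ with

$$\pi w_k=\bar x_k,\qquad h_0(w_k)+g(Lw_k,h(w_k))\le\ell_k.$$

For $n_k\le n\le n_{k+1}$, summing (14) gives

$$\langle\bar x_k-x_n,x\rangle\le T_kF(x)+e_k\qquad(x\in\mathcal H).\tag{15}$$

Taking $x=\bar x_k$, we get

$$\|\bar x_k-x_n\|^2=2\langle\bar x_k-x_n,\bar x_k\rangle+\|x_n\|^2-\|\bar x_k\|^2\le19e_k.\tag{16}$$

It is therefore enough to prove that $\{\bar x_k\}$ is Cauchy.

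*Step 3. Separation.* Define $\tilde g$ on $\mathbb R^{m+1}$ by $\tilde g(y,1)=g(y,0)$ and $\tilde g(y,c)=\infty$ for $c\ne1$. Let $\varepsilon$ be given by Lemma 3.4 for $\tilde g$, and let $\lambda\in(0,1]$ satisfy (T2) for this $\varepsilon$.

Fix $k<N$ and put $\Delta=\bar x_k-\bar x_{k+1}$. Let $\Omega\subset X\times\mathbb R^l$ be the convex hull of the origin and the points

$$(\pm\lambda w_s,\ \varepsilon\lambda h(w_s)),\qquad k<s\le N.$$

For $(w,r)\in\Omega$, convexity and (T2) give $h_0(w)\le\ell_k$ and $h(w)\le r$. By (15) and (T1),

$$\langle\Delta,\pi w\rangle\le T_k\,g(Lw,r)+9e_k.$$

Thus the polytope $\{(Lw,r,\langle\Delta,\pi w\rangle-10e_k):(w,r)\in\Omega\}$ is disjoint from the closed convex epigraph of $T_kg$. Separate the two sets strictly. Both contain points above the origin of $\mathbb R^{m+l}$, so the separating hyperplane is not vertical. We obtain $u\in\mathbb R^m$, $v\in\mathbb R^l$ and $\beta\in\mathbb R$ such that

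$$\langle\Delta,\pi w\rangle-10e_k\le\beta-u\cdot Lw+v\cdot r\qquad((w,r)\in\Omega),\tag{17}$$

$$\beta-u\cdot y+v\cdot r\le T_k\,g(y,r)\qquad((y,r)\in\mathbb R^{m+l}).\tag{18}$$

At the origin these give $-10e_k\le\beta\le0$. Define

$$u_k=2(u,18e_k),\qquad z_s=(Lw_s,1).$$

By (T1), $\tilde g(z_s)\le\ell_s$. By (18) with $r=0$, we have $u_k\cdot y\ge0$ whenever $\tilde g(y)\le\ell_k$. At the point $(Lw_s,h(w_s))$, inequality (18) gives $2v\cdot h(w_s)\le u_k\cdot z_s$. Now use (17) at the two points $(\pm\lambda w_s,\varepsilon\lambda h(w_s))$. This gives

$$2\,|\langle\Delta,\bar x_s\rangle+u\cdot Lw_s|\le\varepsilon\,u_k\cdot z_s+20e_k/\lambda.$$

Since $\|\bar x_k-\bar x_s\|^2-\|\bar x_{k+1}-\bar x_s\|^2=\|\bar x_k\|^2-\|\bar x_{k+1}\|^2-2\langle\Delta,\bar x_s\rangle$, we conclude that

$$\big|\|\bar x_k-\bar x_s\|^2-\|\bar x_{k+1}-\bar x_s\|^2-u_k\cdot z_s\big|\le\varepsilon\,u_k\cdot z_s+Ce_k,\qquad C=37+20/\lambda.$$

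Together with (16), this verifies the hypotheses of Lemma 3.4 for $\bar x_i,\dots,\bar x_N$, with $Ce_k$ in place of $e_k$. Hence

$$\|\bar x_i-\bar x_N\|^2\le\frac C\varepsilon\sum_{k\ge i}e_k\qquad(i<N).$$

The constants do not depend on $i$ or $N$, so $\{\bar x_k\}$ is Cauchy. $\square$

Tameness is required at only one common zero, which need not be the limit.

**Theorem 3.6.** *Let the data be as in Problem (1). Suppose that, for some $\xi\in\Upsilon$, the operators $G_1+B$ and $I-S$ are tame at $\xi$ and $G_2$ is tame at $A\xi$. Then every sequence generated by Algorithm 3.1 converges strongly to a point of $\Upsilon$.*

**Proof.** Put

$$p_j=(I-J_{\lambda'}^{G_2})Aa_j,\qquad v_j=\frac{f_j-b_j}{\lambda_j}-(Bf_j-Bb_j)\in(G_1+B)b_j,\qquad s_j=(I-S)t_j.$$

Then

$$a_{j+1}=a_j-\alpha\tau A^*p_j-\theta\lambda_jv_j-(1-\eta)s_j.\tag{19}$$

If $\mathcal L>0$ is a Lipschitz constant of $B$, then $\lambda_j$ decreases to a limit that is at least $\min\{\lambda_0,\mu/\mathcal L\}$. In particular, $\lambda_j/\lambda_{j+1}\to1$. As in [21, 27], we have

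$$\begin{aligned}\|f_j-\xi\|^2&\le\|a_j-\xi\|^2-\alpha\tau\|p_j\|^2,\\ \|t_j-\xi\|^2&\le\|f_j-\xi\|^2-\theta\big(1-\mu^2\lambda_j^2/\lambda_{j+1}^2\big)\|f_j-b_j\|^2,\\ \|a_{j+1}-\xi\|^2&\le\|t_j-\xi\|^2-\eta(1-\eta)\|s_j\|^2.\end{aligned}$$

The first line uses $\langle p_j,Aa_j-A\xi\rangle\ge\|p_j\|^2$, and the third uses nonexpansiveness of $S$. The second follows from convexity, from $\langle v_j,b_j-\xi\rangle\ge0$, and from the identity

$$\|f_j-\lambda_jv_j-\xi\|^2=\|f_j-\xi\|^2-2\lambda_j\langle v_j,b_j-\xi\rangle-\|f_j-b_j\|^2+\lambda_j^2\|Bf_j-Bb_j\|^2.$$

Therefore $p_j$, $f_j-b_j$ and $s_j$ are square summable. So are $v_j$, $b_j-a_j$ and $t_j-a_j$. By Lemma 2.4, the operator $A^*(I-J^{G_2}_{\lambda'})A$ is tame at $\xi$. Theorem 3.5 applies to (19) and gives $a_j\to a$ strongly. Since $p_j,s_j,v_j\to0$ and $G_1+B$ has closed graph, $a\in\Upsilon$. $\square$

We now give concrete tame operators. Call a function *elementary* if it has the form

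$$\varphi(x)=\Gamma(Lx,p_1(x),\dots,p_l(x)),$$

where $L:\mathcal H\to\mathbb R^m$ is bounded and linear, and $\Gamma$ is proper, convex, lower semicontinuous, definable and nondecreasing in its last $l$ variables. Each $p_i$ is either a continuous convex polynomial or a function $\|Tx-b\|_{L^p}^p$, with $T:\mathcal H\to L^p$ bounded and linear and $1<p<\infty$. A set is *elementary* if its indicator is.

**Lemma 3.7.** *Let $0\in M(\xi)$. Then $M$ is tame at $\xi$ in each of the following cases.*

*(i) $M=N_C+v$, where $v\in\mathcal H$, $C$ is closed and convex, and $\xi$ is a point of finite type of $C$.*

*(ii) $M$ is angle-bounded and its graph is symmetric about $(\xi,0)$.*

*(iii) $M=\partial\varphi$, where $\varphi$ is elementary.*

**Proof.** Take $\xi=0$.

(i) Let $C_R=\{x\in C:\|x\|\le R\}$ and $C_0=C_1\cap(-C_1)$. Then $E=\mathbb R_+C_0$ is the largest subspace contained in $\mathbb R_+C$. So $\mathbb R_+C=E+\operatorname{cone}\{v_1,\dots,v_r\}$ with $v_i\in C$. Put $T=\sum_i[0,1]v_i$ and $V=\operatorname{span}\{v_i\}$.

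The closed sets $n(C_0+T)$ cover $C_R$. By Baire's theorem, one of them contains $(1-\epsilon)x_0+\epsilon C_R$ for some $x_0\in C_R$ and $\epsilon\in(0,1)$. Consequently each $x\in C_R$ is a sum $b+y$, with $b$ in a fixed multiple of $C_0$ and $y$ in a fixed bounded subset of $V$.

The vector $y$ lies in $(E\cap V)+\operatorname{cone}\{v_i\}$. This cone is generated by finitely many elements of $C_0\cup\{v_i\}$. By Carathéodory's theorem, $y$ is a nonnegative combination of them with uniformly bounded coefficients. Hence, for some $n$,

$$C_R\subset K:=n(C_0+T)\subset n(r+1)C.$$

The functional $\langle v,\cdot\rangle$ is nonnegative on $C$ and vanishes on $C_0$. The function $F=\iota_K+\langle v,\cdot\rangle$ is therefore tame: take $X=\mathcal H\times\mathbb R^r$, $\pi(b,c)=b+\sum c_iv_i$, $L(b,c)=c$, $h_0(b,c)=\iota_{nC_0}(b)$ and $g(c)=\iota_{[0,n]^r}(c)+\sum c_i\langle v,v_i\rangle$. For $y\in C_R$ and $u\in N_C(y)$,

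$$F(y)=\langle v,y\rangle,\qquad F^*(u+v)=\sup_{x\in K}\langle u,x\rangle\le n(r+1)\langle u,y\rangle.$$

This proves (4).

(ii) The function $F(x)=\sup\{\langle u,x-y\rangle:u\in M(y)\}$ is convex, even and nonnegative, and $F(0)=0$. So it is tame. For $u\in M(y)$ we have $F^*(u)\le\langle u,y\rangle$. Angle-boundedness with $(y_1,u_1)=(0,0)$ gives $F(y)\le c\langle u,y\rangle$.

(iii) The function $F=\varphi-\varphi(0)\ge0$ satisfies (4) with $c=1$. Put $h_i(w)=p_i(w)-p_i(0)-p_i'(0)w$. Then $F(w)=g(Lw,p'(0)w,h(w))$, where

$$g(y,y',r)=\max\{0,\ \Gamma(y,p(0)+y'+r)-\varphi(0)\}$$

satisfies (T1). It remains to check (T2).

Suppose $p_i$ is a polynomial of degree $d$. Then $s\mapsto h_i(sw)$ has no constant or linear term, and its maximum modulus on $[0,1]$ is $h_i(w)$. Its coefficients are therefore bounded by a multiple of $h_i(w)$ depending only on $d$. So $h_i(\pm\lambda w)\le c_d\lambda^2h_i(w)$ for $0<\lambda\le1$.

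In the $L^p$ case, the remainder $|a+s|^p-|a|^p-p|a|^{p-2}as$ is comparable to $s^2(|a|+|s|)^{p-2}$, with constants depending only on $p$. Integration gives $h_i(\pm\lambda w)\le c_p\lambda^{\min\{2,p\}}h_i(w)$. $\square$

Call a closed convex set $C$ *qualified at* $\xi\in C$ if $\xi$ is a point of finite type of $C$, or if $C$ is elementary. Under (2), all the sets are qualified at a common point.

**Corollary 3.8.** *Let $C_1,\dots,C_q\subset\mathcal H$ be closed convex sets that are qualified at a common point; for example, assume (2). Let $x_{n+1}=P_{C_{i(n)}}x_n$. Then $\{x_n\}$ converges strongly to a point of $\bigcap_iC_i$ in each of the following cases.*

*(i) The order is cyclic or, more generally, each index recurs with bounded gaps.*

*(ii) $C_{i(n)}$ is a set farthest from $x_n$.*

*(iii) The indices are independent and identically distributed, each having positive probability. In this case convergence holds almost surely.*

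**Proof.** If $\xi$ is a common point, then $\sum_n\|x_{n+1}-x_n\|^2\le\|x_0-\xi\|^2$. This implies $\sum_n\operatorname{dist}(x_n,C_i)^2<\infty$ for every $i$. In (i) use the triangle inequality, and in (ii) it is immediate. In (iii) it holds almost surely, by taking conditional expectations.

Apply Lemma 3.7 and Theorem 3.5 with $M_i=N_{C_i}$, $y_{n,i}=P_{C_i}x_n$ and $\gamma_{n,i}=1$. Take $u_{n,i}=x_n-y_{n,i}$ for $i=i(n)$, and $u_{n,i}=0$ otherwise. $\square$

**Corollary 3.9.** *Let $G_1=N_C$, $G_2=N_Q$ and $S=P_D$, with $C,Q,D$ closed and convex. Let $B$ be continuous, affine and angle-bounded. Suppose that, for some $\xi\in\Upsilon$, the sets $C$ and $D$ are qualified at $\xi$ and $Q$ is qualified at $A\xi$. Then Algorithm 3.1 converges strongly to a point of $\Upsilon$.*

**Proof.** Write $G_1+B=(N_C+B\xi)+(B-B\xi)$ and $I-S=I-J_1^{N_D}$. Apply Lemmas 2.4 and 3.7 and Theorem 3.6. $\square$

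The choice $B=0$, $D=\mathcal H$, $\theta=1$ gives the CQ algorithm with step $\gamma\in(0,\|A\|^{-2}]$.

The following example shows two limits of the hypothesis. Its mechanism, a succession of rotations that lose almost no norm, goes back to [1, 23].

**Example 3.10.** Let $\mathcal H=\ell^2$, $G_1=B=0$, $S=I$ and $G_2=N_Q$. Algorithm 3.1 becomes

$$a_{j+1}=a_j-\gamma A^*(I-P_Q)Aa_j,\qquad\gamma=\alpha\tau.$$

Put $\kappa_n=2^{(3/2)^n}$ and

$$u(x)=\sum_n\frac{x_n}{\kappa_n},\qquad v(x)=\sum_n\frac{x_n}{\kappa_n^2},\qquad Ax=\big((e^{-2\kappa_n}x_n)_n,\ A_0x\big),\qquad Q=\{0\}\times Q_0.$$

Consider two choices of $A_0$ and $Q_0$.

(i) Let $A_0x=\big(e^{-i}v(x),\ e^{-i}(u(x)-iv(x))\big)_{i\ge1}\in\ell^2(\mathbb N;\mathbb R^2)$. Let $Q_0$ consist of the sequences whose $i$th pair has both entries at least $-(4e)^{-i}$. Then $0$ lies in the quasi-relative interior of $Q$.

(ii) Let $A_0x=(u(x),v(x),0)\in\mathbb R^3$. Let $Q_0$ be the exponential cone, that is, the closure of $\{(s,t,w):t>0,\ w\ge te^{-s/t}\}$.

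In both cases $\Upsilon=\{0\}$. We show that *for some $a_0$ the iterates do not converge strongly.*

Put $\varphi(x)=\operatorname{dist}(Ax,Q)^2$. Then $\varphi(2x)\le C\varphi(x)$. In (ii) this follows from homogeneity. In (i), bound the $i$th pair of terms of $\varphi(2x)$ by the $(i+1)$st pair of $\varphi(x)$, using

$$u-iv+\tfrac12 4^{-i}=\big(u-(i+1)v+4^{-i-1}\big)+\big(v+4^{-i-1}\big).$$

*Claim.* There are $\delta_k$ with $\sum\delta_k^2<\infty$ such that, for large integers $k$, every $x$ with $\|x\|\le1$ and $\varphi(x)\le e^{-2k}$ admits a point $y$ with

$$\|x-y\|^2+e^{2k}\varphi(y)\le\delta_k^2.\tag{20}$$

Here $O$ and $o$ have their ordinary meanings as $k\to\infty$. Let $\Lambda=\lceil\log^2k\rceil$, and call a quantity *negligible* if it is $O(k^{-r})$ for every $r$. There is a negligible $\epsilon$ such that

$$v(x)\ge-\epsilon,\qquad u(x)-(k-\Lambda)v(x)\ge-\epsilon.\tag{21}$$

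In (i), use the pair $i=k-\Lambda$. In (ii), the point $(s,t,w)\in Q_0$ nearest to $A_0x$ has $w\le e^{-k}$, so $s\ge t(k+\log t)\ge(k-\Lambda)t-e^{-\Lambda}$.

Let $n$ be the least index with $k<2\kappa_n+\Lambda$, and write $\kappa=\kappa_n$. Then $2\kappa^{2/3}\le k\le3\kappa$ and $\sum_{i<n}x_i^2\le e^{-2\Lambda}$. After a negligible change we may assume that $x$ lies in $V=\{x:x_i=0\text{ for }i<n\}$ and still satisfies (21).

Define the wedges $\Omega_t=\{y\in V:v(y)\ge0,\ u(y)\ge tv(y)\}$. In both cases, $e^{2k}\varphi(y)$ is negligible for bounded $y\in\Omega_{k+\Lambda}$, provided that $k\le2\kappa-\Lambda$ or $y_n=0$.

Suppose first that $k\le2\kappa-\Lambda$. In suitable orthonormal coordinates on $V$,

$$v=\beta\zeta_1,\qquad u=\beta(c\zeta_1+W\zeta_2),$$

where $\beta$ is comparable to $\kappa^{-2}$ and $c=O(\kappa)$. The minor of $(u,v)$ on the coordinates $n,n+1$ has order $\kappa^{-7/2}$, so $W$ is at least a constant multiple of $\kappa^{1/2}$. In the $(\zeta_1,\zeta_2)$ plane, $\Omega_t$ is the sector between the angles $\vartheta(t)=\arctan((t-c)/W)$ and $\pi/2$.

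By (21), $x$ is at negligible distance from $\Omega_{k-\Lambda}$. Up to a negligible term, its distance from $\Omega_{k+\Lambda}$ is thus at most $\vartheta(k+\Lambda)-\vartheta(k-\Lambda)$. For fixed $n$, these angles are $O(\kappa^{-1/2}\log^2\kappa)$, and their sum over $k$ is $O(\log^2\kappa)$. So their squares sum to $O(\kappa^{-1/2}\log^4\kappa)$.

For fixed $n$ there remain $O(\log^2\kappa)$ values of $k$, with $|k-2\kappa|<\Lambda$. For these, (21) gives

$$x_n\ge-O(\kappa^{-1}),\qquad(1+o(1))\kappa^{1/2}x_n\le x_{n+1}+O(\kappa^{-3/4}).$$

Hence $|x_n|=O(\kappa^{-1/2})$ and $x_{n+1}\ge-O(\kappa^{-1/2})$. Replace $x_n$ by $0$ and $x_{n+1}$ by $\max\{x_{n+1},\kappa^{-1/2}\}$. The resulting point $y$ lies in $\Omega_{k+\Lambda}$, since its $(n+1)$st coordinate dominates both defining inequalities. Also $\|x-y\|^2=O(\kappa^{-1})$. Summing over $n$ proves the claim.

Now expand the iteration and use the projection inequality and $\gamma\|A\|^2\le1$. For every $y$,

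$$\|a_{j+1}-y\|^2\le\|a_j-y\|^2-\tfrac\gamma2\varphi(a_j)+2\gamma\varphi(y).\tag{22}$$

By convexity we also have

$$0\le\|a_j\|^2-\|a_{j+1}\|^2\le\gamma\langle\nabla\varphi(a_j),a_j\rangle\le\gamma\varphi(2a_j)\le C\varphi(a_j).\tag{23}$$

Take $k_0$ large. Choose a unit vector $a_0\in\ker u\cap\ker v$ supported on such late coordinates that $\varphi(a_0)\le e^{-2k_0}$, and put $j_{k_0}=0$.

Suppose $\varphi(a_{j_k})\le e^{-2k}$. Apply (20) at $a_{j_k}$, and sum (22) over $j_k\le j\le j_k+\lceil e^{2k+2}\rceil$. The sum of $\varphi(a_j)$ over this range is at most $C\delta_k^2\le1$. So some $j_{k+1}>j_k$ in the range has $\varphi(a_{j_{k+1}})\le e^{-2k-2}$. By induction,

$$\sum_j\varphi(a_j)\le C\sum_{k\ge k_0}\delta_k^2.$$

For large $k_0$, (23) gives $\|a_j\|\ge\frac12$ for all $j$. A strong limit would be a zero of $\varphi$, and the only zero is $0$. Hence there is no strong limit.

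## 4 Conclusion

The relative interior condition (2) gives norm convergence of cyclic projections in every Hilbert space, although it does not give regularity there. The same argument shows that the algorithm of [21] converges strongly, with no anchoring term and no strong monotonicity, whenever its operators are tame at one solution. For the split problem, the conclusion can fail if the intrinsic core is replaced by the quasi-relative interior, or if arbitrary finite-dimensional convex sets are allowed in place of semialgebraic ones. The proof of Lemma 3.4 is by compactness and gives no explicit constant, and we claim no rate of convergence.
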